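# Approximate Learning of Dynamic Models: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

When EM is run on a temporal model with approximate forward and backward messages, its expected sufficient statistics are perturbed. For a finite-state process with contraction rate $\kappa>0$, Boyen and Koller bounded the perturbation by $(\varepsilon+\delta)/\kappa$, where $\varepsilon$ and $\delta$ bound the projective error of one forward and one backward approximation. Their analysis relies on Birkhoff's contraction theorem. We give a short self-contained proof, in which contraction follows from a linear identity between two rows of a matrix and a single derivative. We obtain their constant for the projective error of the statistics of every time slice, and for the relative entropy of the statistics averaged over time. For the projective error of the average, we show that the printed bound is false. We prove it with an additional factor of 2, and show that no smaller universal factor suffices.

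## 1 Introduction

Learning a stochastic process from partial observations requires repeated inference about its hidden state. In a *dynamic Bayesian network (DBN)*, the messages used for this purpose are usually too large to store. Boyen and Koller [3] proposed to replace each message, as soon as it is computed, by a compact approximation such as a product of marginals. Their main theorem [3, Theorem 3] says that, when the transition matrix has a positive contraction rate, the effect on the *expected sufficient statistics (ESS)* is bounded independently of the length of the data sequence.

The difficulty lies in showing that each transition shrinks the error inherited from earlier steps. For this, [3] appeals to Artzrouni and Li [1]; the underlying result is Birkhoff's theorem [2]. The rest of the analysis is a short induction, so a simpler proof must simplify the contraction step.

In this paper, we obtain that step from a factorization. After rescaling, any two rows of the matrix can be written as $f+kg$ and $kf+g$, where $f$ and $g$ are nonnegative vectors and $k$ is the constant that defines the contraction rate. Applying $f$ and $g$ to the messages cannot increase the error. What remains is a function of one variable, with slope at most $(1-k)/(1+k)$. This is exactly the rate required, and the only outside result we use is the mean value theorem.

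Writing out the proof also reveals that one clause of the theorem needs correction. The ESS are an average over time, and averaging can double projective distance. We prove the stated projective bound for each slice and the stated relative entropy bound for the average. The stated projective bound for the average fails, even for the algorithm of [3] on two binary variables, and we replace it by the sharp one.

## 2 Preliminaries

We consider a process with finitely many states, transition matrix $\mathcal T$ and observation matrix $\mathcal O$. For a DBN, a state is an assignment to all the state variables. We fix responses $r^{(1)},\dots,r^{(N)}$ that have positive probability under the model, and let
$$M_t(i,j)\triangleq \mathcal T_{i,j}\,\mathcal O_{j,r^{(t)}}.$$
Vectors are columns, and inequalities between vectors are entrywise.

The forward messages start from the prior $\alpha^{(0)}$, and the backward messages from a constant vector $\beta^{(N)}$. They satisfy
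$$\alpha^{(t)}\propto M_t^{\top}\alpha^{(t-1)},\qquad \beta^{(t-1)}\propto M_t\,\beta^{(t)}.$$
The statistics of slice $t$ form a probability distribution $\psi^{(t)}$ over pairs of states, and the ESS are their average:
$$\psi^{(t)}(i,j)\propto\alpha^{(t-1)}_i\,M_t(i,j)\,\beta^{(t)}_j,\qquad S\triangleq\frac1N\sum_{t=1}^N\psi^{(t)}.$$
The same formulas define $\tilde\psi^{(t)}$ and $\tilde S$ from approximate messages $\tilde\alpha^{(t)}$ and $\tilde\beta^{(t)}$.

**Definition 1** Let $x$ and $y$ be nonzero nonnegative vectors. Their *projective distance* $D_{\rm Proj}[x,y]$ is the least $d\ge0$ such that
$$c\,x\le y\le c\,e^{d}x\quad\text{for some }c>0. \tag{1}$$
It is infinite if their supports differ.

For vectors with a common support, this is the maximum of $\ln(y_i/y_{i'})-\ln(x_i/x_{i'})$ over that support. It therefore agrees with the definition in [3], which is given for positive vectors. Rescaling either vector leaves it unchanged, and chaining two instances of (1) gives the triangle inequality.

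We say that the forward and backward approximations *introduce at most $\varepsilon$ and $\delta$ projective error* if $D_{\rm Proj}[\alpha^{(0)},\tilde\alpha^{(0)}]\le\varepsilon$, $D_{\rm Proj}[\beta^{(N)},\tilde\beta^{(N)}]\le\delta$, and, for $1\le t\le N$,
$$
\begin{aligned}
D_{\rm Proj}[\alpha^{(t)},\tilde\alpha^{(t)}]&\le D_{\rm Proj}[\alpha^{(t)},M_t^{\top}\tilde\alpha^{(t-1)}]+\varepsilon,\\
D_{\rm Proj}[\beta^{(t-1)},\tilde\beta^{(t-1)}]&\le D_{\rm Proj}[\beta^{(t-1)},M_t\tilde\beta^{(t)}]+\delta.
\end{aligned}\tag{2}
$$
By the triangle inequality, this holds whenever each approximation moves its input by at most $\varepsilon$, respectively $\delta$.

Finally, the contraction rate $\kappa$ of [3] is given by
$$k\triangleq\min_{\mathcal T_{i,j}\mathcal T_{i',j'}\ne0}\sqrt{\frac{\mathcal T_{i,j'}\mathcal T_{i',j}}{\mathcal T_{i,j}\mathcal T_{i',j'}}}\in[0,1],\qquad \kappa\triangleq\frac{2k}{1+k}.$$
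Thus the matrix $A=\mathcal T$ satisfies
$$k^2A_{i,j}A_{i',j'}\le A_{i,j'}A_{i',j}\quad\text{for all }i,i',j,j'. \tag{3}$$
This condition is preserved by transposition and by multiplying columns by nonnegative numbers. Hence it holds for both $M_t$ and $M_t^\top$, and one argument covers both directions of propagation.

## 3 Message approximation

We first prove Birkhoff's inequality. The idea is to subtract from each of two rows a multiple of the other.

**Lemma 1** *Let $A$ be a nonnegative matrix satisfying (3). If $D_{\rm Proj}[x,y]=d<\infty$ and $Ax\neq0$, then $D_{\rm Proj}[Ax,Ay]\le(1-\kappa)\,d$.*

**Proof** Discarding the coordinates where $x$ and $y$ vanish, we may assume that both are positive. We must show, for any two nonzero rows $a$ and $b$ of $A$, that $\ln(a\cdot v/b\cdot v)$ changes by at most $(1-\kappa)d$ between $v=x$ and $v=y$. This is clear if the rows are proportional, so assume they are not.

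The claim is unaffected by rescaling $a$, and we can choose the scale so that
$$f\triangleq a-kb\ge0,\qquad g\triangleq b-ka\ge0.$$
Indeed, any scale works if $k=0$. If $k>0$, the two rows have the same support by (3), and we take the largest scale for which $ka\le b$. Then $ka_\ell=b_\ell>0$ for some $\ell$, and the instance $k^2a_\ell b_j\le a_jb_\ell$ of (3) reads $kb_j\le a_j$.

Neither $f$ nor $g$ is zero, since the rows are not proportional. From $f+kg=(1-k^2)a$ and $kf+g=(1-k^2)b$, we get
$$\ln\frac{a\cdot v}{b\cdot v}=\varphi\Big(\ln\frac{f\cdot v}{g\cdot v}\Big),\qquad\text{where }\ \varphi(z)\triangleq\ln\frac{e^z+k}{ke^z+1}.$$
By (1), passing from $x$ to $y$ multiplies each of $f\cdot v$ and $g\cdot v$ by a factor in $[c,ce^d]$. So the argument of $\varphi$ changes by at most $d$. The claim follows, because
$$0\le\varphi'(z)=\frac{1-k^2}{1+k^2+k(e^z+e^{-z})}\le\frac{1-k^2}{(1+k)^2}=1-\kappa.\qquad\blacksquare$$

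We can now bound the error in the statistics. We assume $\kappa>0$, since the bound of [3] is otherwise vacuous.

**Theorem 2** *Suppose that $\kappa>0$, and that the forward and backward approximations introduce at most $\varepsilon$ and $\delta$ projective error. Let $E\triangleq(\varepsilon+\delta)/\kappa$. Then:*

*(a) $D_{\rm Proj}[\psi^{(t)},\tilde\psi^{(t)}]\le E$ for every $t$.*

*(b) $e^{-E}S\le\tilde S\le e^{E}S$. Consequently, $D_{\rm KL}[S\|\tilde S]\le E$ and $D_{\rm Proj}[S,\tilde S]\le2E$.*

**Proof** The forward error starts at no more than $\varepsilon\le\varepsilon/\kappa$. If it is at most $\varepsilon/\kappa$ at one step, then by Lemma 1 and (2) it is at most $(1-\kappa)\varepsilon/\kappa+\varepsilon=\varepsilon/\kappa$ at the next. In the same way, the backward error never exceeds $\delta/\kappa$.

Write these bounds in the form (1) for $\tilde\alpha^{(t-1)}_i$ and $\tilde\beta^{(t)}_j$, and multiply them together and by $M_t(i,j)$. Absorbing the normalizations into a constant $c_t>0$, we obtain
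$$c_t\,\psi^{(t)}\le\tilde\psi^{(t)}\le c_t\,e^{E}\psi^{(t)},$$
which is (a).

Summing the entries gives $c_t\le1\le c_te^E$, so $e^{-E}\psi^{(t)}\le\tilde\psi^{(t)}\le e^E\psi^{(t)}$. Averaging over $t$ gives the first claim of (b). Thus $\ln(S/\tilde S)$ lies in $[-E,E]$ on the common support of $S$ and $\tilde S$. Its mean under $S$ is the relative entropy, and its maximum minus its minimum is the projective distance. $\blacksquare$

## 4 Averaged statistics

Theorem 3 of [3] asserts $D_{\rm Proj}[S,\tilde S]\le E$ and deduces the relative entropy bound from it. For the statistics of one slice, the assertion is Theorem 2(a). For the average, the obstacle is that $c_t$ depends on $t$. One slice can overestimate a rare event by a factor close to $e^E$, while another underestimates a different rare event by the same factor. We now show that this happens with the approximation used in [3]. This section is not needed for the proof of Theorem 2.

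**Proposition 3** *There is a family of strictly positive models with two binary state variables, $N=2$ and $\kappa=1$, for which projection onto the product of marginals has $\varepsilon=\ln2$ and $\delta=0$, while $D_{\rm Proj}[S,\tilde S]$ tends to $2\ln2=2E$.*

**Proof** For $\eta>0$ and $\lambda\in\{\tfrac12,2\}$, define a distribution on the states $(00,01,10,11)$ by
$$\pi_\lambda\propto(1,\ \eta,\ \eta,\ \lambda\eta^2).$$
The product of its marginals is
$$\tilde\pi_\lambda\propto(1,\ \theta\eta,\ \theta\eta,\ \theta^2\eta^2),\qquad\theta=\frac{1+\lambda\eta}{1+\eta}.$$
So $\tilde\pi_\lambda/\pi_\lambda\propto(1,\theta,\theta,\theta^2/\lambda)$. Since $\theta$ lies between $1$ and $\lambda$, the quotients $\theta$, $\theta/\lambda$ and $\theta^2/\lambda$ all lie in $[\tfrac12,2]$. Hence $D_{\rm Proj}[\pi_\lambda,\tilde\pi_\lambda]\le\ln2$.

Write $\rho=\pi_{1/2}$ and $\sigma=\pi_2$. Let the prior be $\rho$, stored by the algorithm as $\tilde\rho$. Let every transition probability be $1/4$, so that $\kappa=1$. Let the response be the bitwise exclusive-or of the state with independent noise drawn from $\sigma$.

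All backward messages are constant, so $\delta=0$. After time 0, every forward message before projection is $\sigma$, up to flipping bits. Hence $\varepsilon=\ln2$ is valid for every sequence of responses.

Now take $r^{(1)}=00$ and $r^{(2)}=11$, and let $\bar\jmath$ denote the bitwise complement of $j$. Then
$$2S(i,j)=\rho(i)\sigma(j)+\sigma(i)\sigma(\bar\jmath),\qquad 2\tilde S(i,j)=\tilde\rho(i)\sigma(j)+\tilde\sigma(i)\sigma(\bar\jmath).$$
As $\eta\to0$, we have $\sigma(00)\to1$, $\rho(11)\sim\eta^2/2$, $\sigma(11)\sim2\eta^2$, and $\tilde\rho(11)\sim\tilde\sigma(11)\sim\eta^2$. Therefore
$$\frac{\tilde S(11,00)}{S(11,00)}\to2,\qquad\frac{\tilde S(11,11)}{S(11,11)}\to\frac12.$$
It follows that $\liminf_{\eta\to0} D_{\rm Proj}[S,\tilde S]\ge2\ln2$. Theorem 2(b) gives the matching upper bound. $\blacksquare$

## 5 Conclusion and extensions

We have derived the Boyen–Koller guarantees, with the one necessary correction, from a two-row identity, a derivative and an induction. Lemma 1 is Birkhoff's inequality [2], and the scalar derivative calculation also goes back to his work. Eveson and Nussbaum [8] likewise reduce the inequality to a symmetric $2\times2$ matrix. The decomposition into $f+kg$ and $kf+g$ is an unnormalized form of the reduction to randomized response used in differential privacy by Kairouz, Oh and Viswanath [9]. The idea of splitting a transition into a simple contracting stage and a stage that cannot increase the error appears, for relative entropy, in [4]. Our contribution to the proof is to apply the decomposition to the rows, which turns the reduction to one variable into an identity that does not depend on the values of the messages.

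The closest proofs to ours are those of Kritchevski [10] and Liverani [11]. Kritchevski also works with a pair of rows. He reaches dimension two by moving coordinates to extreme values one at a time and then merging them. He next maximizes over the resulting $2\times2$ configurations, and linearizes the answer by concavity. This gives a sharper nonlinear bound, but our argument needs none of these steps.

Liverani's short proof for general cones performs a similar subtraction on the two input vectors. The differences are passed through the operator and compared using the projective diameter of its image. The resulting inequalities are solved for the output distance, which is estimated by an integral. To obtain $\kappa$, one must also express the diameter in terms of the matrix entries. Subtracting rows uses (3) directly, leaving no diameter to compute and no inequalities to solve. Cohen and Fausti [7] also subtract on the input side, and then optimize. Another route, presented in [12], first proves a contraction estimate in the variation seminorm, which we do not need. Further elementary derivations appear in [5, 6].

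Two extensions are immediate. The proof uses the transition matrix only through (3), so Theorem 2 also holds for time-varying transitions that satisfy (3) with a common $k>0$. Moreover, the entrywise bounds on each $\tilde\psi^{(t)}$ are preserved by nonnegative linear combinations. They therefore apply to the counts for each family of a DBN and to weighted averages over time.
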